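# Exact Worst-Case Euclidean Distance to LMI Analytic Centers using a Finite-Dimensional Lambert Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic center of a linear matrix inequality (LMI) is its feasible matrix $X_*$ of largest determinant. Solvers return a feasible $X_f$ with a bound $\epsilon$ on its log-determinant gap, whereas applications often need the error in the matrix entries. Roig-Solvas and Sznaier bounded $\|X_*-X_f\|_F$ in terms of $\epsilon$ and $\|X_f\|_2$ by means of the Lambert function. In this work we determine the exact worst-case error for every $X_f$, every $\epsilon$ and every dimension. It is the value of a nonconvex problem, which we reduce to monotone scalar equations, and it is always strictly below the Lambert bound. We also give an elementary bound that is asymptotically exact for every $X_f$, for both small and large gaps. The optimal constant in front of $\|X_f\|_2$ extends, in the local norm, to all logarithmically homogeneous self-concordant barriers. Finally, we show that ellipsoid covering problems attain the worst case and derive the optimal termination criterion based on $X_f$ and $\epsilon$.

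## 1. Introduction

Many ellipsoidal approximations in control, estimation and statistics are computed by maximizing a determinant under LMI constraints [11]. For a convex set $\mathcal D$ of symmetric $N\times N$ matrices, this *maxdet* problem is

$$\min_X\ -\log\det X\quad\text{s.t.}\quad X\in\mathcal D,\ X\succ0. \tag{1.1}$$

We assume that its optimizer $X_*$ exists. An interior point method stops at a feasible $X_f$ for which duality certifies

$$\log\det X_*-\log\det X_f\le\epsilon. \tag{1.2}$$

This controls the volume of the computed ellipsoid. To control its shape, Roig-Solvas and Sznaier [10, Theorem 4.3] proved

$$\|X_*-X_f\|_F^2\le\|X_f\|_2^2\left(\frac{\sqrt[3]{1-e^{-\epsilon}}}{1-\sqrt[3]{1-e^{-\epsilon}}}\right)^2. \tag{1.3}$$

Their proof contains a stronger estimate, in terms of the principal branch $W_0$ of the Lambert function:

$$\|X_*-X_f\|_F^2\le\|X_f\|_2^2\,L(\epsilon)^2,\qquad L(\epsilon)=\frac{1+W_0(-e^{-1-\epsilon})}{-W_0(-e^{-1-\epsilon})}. \tag{1.4}$$

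Estimate (1.4) also follows by integrating the standard Hessian bound for self-concordant functions [8]. Since $L^2\sim2\epsilon$ as $\epsilon\to0$, improving the rate $\epsilon^{2/3}$ of (1.3) to $\epsilon$ is not new. Our benchmark is therefore (1.4), the best previous bound we know.

Several sharp results address neighboring questions. Hildebrand [5] bounds a logarithmically homogeneous barrier along a line, given its derivatives at one point. Zhang and Xia [12] find optimal Dikin radii at the analytic center of quadratic inequalities. Rodin [9] and Cîrtoaje [2] treat symmetric extremal problems involving the sum and product of positive numbers. The problem below is not symmetric, because it is weighted by the spectrum of $X_f$.

We exclude trivial cases by taking $N\ge2$ and $\epsilon>0$. Put $n=N-1$, and let $a_1\ge\dots\ge a_N>0$ be the eigenvalues of $X_f$. In this work we compute

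$$G(X_f,\epsilon)=\sup\left\{\|X_*-X_f\|_F^2:\ \mathcal D\text{ convex},\ X_f\in\mathcal D,\ \text{(1.2) holds}\right\},$$

the smallest valid bound that depends only on $X_f$ and $\epsilon$ (Theorem 4.3). We also prove the simple estimate

$$\|X_*-X_f\|_F^2\le a_1^2\left(\frac{T}{1-T}\right)^2+n\,a_2^2\left(\frac{T}{n+T}\right)^2,\qquad (1-T)\Big(1+\frac Tn\Big)^n=e^{-\epsilon}, \tag{1.5}$$

where $0<T<1$. Its right side equals $G$ when $a_2=\dots=a_N$, and is strictly below that of (1.4) for every $X_f$ and $\epsilon$. The gain over (1.4) is a constant factor that tends to one as $N\to\infty$. Our results show that no larger gain is available from these data.

Section 2 expresses $G$ as an eigenvalue problem and finds the sign pattern of an optimizer. Section 3 bounds the solution $T$ in (1.5). Section 4 proves the exact formula, the barrier extension and the closed-form bound. Section 5 applies the results to ellipsoid covering and termination, and Section 6 concludes.

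## 2. Bound Derivation

Let $z_1,\dots,z_N>-1$ be the eigenvalues of $Z=X_f^{-1/2}X_*X_f^{-1/2}-I$. For a scalar $z>-1$ define

$$\lambda(z)=\frac{-z}{1+z},\qquad d(z)=\log(1+z)+\lambda(z).$$

The numbers $\lambda(z_i)$ are the eigenvalues of $X_*^{-1}X_f-I$. Since $d(0)=0$ and $d'(z)=z/(1+z)^2$,

$$d(z)=z^2m(z),\qquad m(z)=\int_0^1\frac{\tau\,d\tau}{(1+\tau z)^2}, \tag{2.1}$$

and $m$ is strictly decreasing on $(-1,\infty)$.

### 2.1. The worst-case error as an optimization problem

Define

$$J(z)=\sum_ia_i^2z_i^2,\qquad K=\Big\{z\in(-1,\infty)^N:\ \sum_i\lambda(z_i)\le0,\ \ \sum_i\log(1+z_i)\le\epsilon\Big\}.$$

The first constraint is the trace inequality of [10, Lemma 2.1]. That paper relaxes the second constraint to $\sum_i d(z_i)\le\epsilon$ and replaces each $a_i$ by $a_1$. We avoid both relaxations.

**Lemma 2.1.** *$G(X_f,\epsilon)=\max_{z\in K}J(z)$.*

*Proof.* In the coordinates $x_i=1/(1+z_i)$, the set $K$ becomes

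$$\Big\{x>0:\ \sum_ix_i\le N,\ -\sum_i\log x_i\le\epsilon\Big\}.$$

This set is compact, so the maximum exists.

Consider any admissible $\mathcal D$. The derivative of $\log\det$ at $X_*$ in the direction $X_f-X_*$ is non-positive, that is, $\operatorname{Tr}(X_*^{-1}X_f)\le N$. Together with (1.2), this puts the eigenvalues of $Z$ in $K$. Order them by decreasing modulus. The Cauchy–Schwarz inequality and von Neumann's trace inequality give

$$\|X_*-X_f\|_F^2=\operatorname{Tr}(X_fZX_fZ)\le\operatorname{Tr}(X_f^2Z^2)\le J(z).$$

Conversely, take $z\in K$, write $X_f=U\operatorname{diag}(a_i)U^\top$ with $U$ orthogonal, and set

$$X_*=U\operatorname{diag}\big(a_i(1+z_i)\big)U^\top,\qquad\mathcal D=\{X:\operatorname{Tr}(X_*^{-1}X)\le N\}. \tag{2.2}$$

By the AM–GM inequality, $X_*$ solves (1.1). Moreover $X_f\in\mathcal D$, (1.2) holds, and $\|X_*-X_f\|_F^2=J(z)$. ∎

**Lemma 2.2.** *For every maximizer $z$ of $J$ on $K$ there are $\alpha,\beta>0$ such that*

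$$a_i^2z_i(1+z_i)^2=\alpha(1+z_i)-\beta\quad\text{for all }i. \tag{2.3}$$

*Both constraints are active, so $\sum_i\lambda(z_i)=0$ and $\sum_id(z_i)=\epsilon$.*

*Proof.* In the coordinates $x$ the constraints are convex, and they hold strictly at $x_i=e^{-\epsilon/(2N)}$. The KKT conditions are therefore necessary. They give (2.3), with multipliers $\alpha\ge0$ for the logarithmic constraint and $\beta\ge0$ for the trace constraint. The same feasible point shows that $\max J>0$.

If $\alpha=0$, then all $z_i\le0$, and the trace constraint forces $z=0$, which is impossible. Hence $\alpha>0$.

If $\beta=0$, then all $z_i>0$ and the trace constraint is slack. Put $u_i=\log(1+z_i)>0$. The function $(e^u-1)^2$ is strictly convex for $u>0$. For small $\delta$, one of the two feasible perturbations $(u_1\pm\delta,u_2\mp\delta)$ therefore increases $J$, a contradiction. Hence $\beta>0$, and complementary slackness gives the last claim. ∎

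### 2.2. Sign pattern of the optimizer

Because $J$ is not concave, the KKT conditions do not certify global optimality. We use two exchange arguments to select the relevant solution.

**Lemma 2.3.** *Some maximizer satisfies $z_1>0$ and $z_j\le0$ for all $j\ge2$.*

*Proof.* The set $K$ is permutation invariant, so we can choose a maximizer with $u:=|z_1|=\max_i|z_i|>0$.

Call $z'\in(-1,\infty)^N$ an *exchange* if $\|z'\|_2=\|z\|_2$, $|z_j'|\le|z_j|$ for $j\ge2$, and $\sum_i\lambda(z_i')=0$. Every exchange satisfies

$$J(z')-J(z)=\sum_{j\ge2}(a_1^2-a_j^2)(z_j^2-z_j'^2)\ge0.$$

An exchange with $\sum_id(z_i')<\sum_id(z_i)$ would thus be a maximizer with an inactive constraint. Lemma 2.2 rules this out.

*Step 1: $z_1>0$.* Suppose that $z_1=-u$, so that $u<1$. Let $P=\{j:z_j>0\}$. The trace equality gives

$$\sum_{j\in P}\frac{z_j}{1+z_j}\ge\frac u{1-u}. \tag{2.4}$$

For $\theta\in[-1,1]$ put

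$$z_j'=\theta z_j\quad(j\in P),\qquad z_1'=\Big(u^2+(1-\theta^2)\sum_{j\in P}z_j^2\Big)^{1/2},$$

and leave the other coordinates unchanged. All coordinates exceed $-1$, because $z_j\le u<1$.

At $\theta=1$, the sum $\sum_i\lambda(z_i')$ equals $\lambda(u)-\lambda(-u)<0$. At $\theta=-1$ it is at least $\sum_{j\in P}z_j/(1-z_j)-u/(1+u)$, which is positive by (2.4). Hence some $\theta\in(-1,1)$ gives an exchange.

Let $\psi=d-\kappa\lambda$, with $\kappa$ chosen so that $\psi(u)=\psi(-u)$. Then $\psi'(v)=(v+\kappa)/(1+v)^2$. The function $\chi(v)=\psi(v)-\psi(-v)$ vanishes at $0$ and at $u$, and

$$\chi'(v)=\frac{2(1+v^2)}{(1-v^2)^2}\left(\kappa-\frac{2v^2}{1+v^2}\right).$$

Rolle's theorem gives $\kappa>0$. The last factor is decreasing on $[0,u]$, so $\chi\ge0$ there.

The function $\Psi(y)=\psi(\sqrt y)$ is strictly concave on $[0,\infty)$, since

$$\Psi'(y)=\frac{1+\kappa/\sqrt y}{2(1+\sqrt y)^2}$$

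is strictly decreasing. Using $z_j\le u<z_1'$, and then $\chi\ge0$, we obtain

$$\psi(z_1')-\psi(u)<\Psi'(u^2)(1-\theta^2)\sum_{j\in P}z_j^2\le\sum_{j\in P}\big[\psi(z_j)-\psi(|\theta|z_j)\big]\le\sum_{j\in P}\big[\psi(z_j)-\psi(z_j')\big].$$

As $\psi(u)=\psi(z_1)$, this says $\sum_i\psi(z_i')<\sum_i\psi(z_i)$. Both $\lambda$-sums vanish, so $\sum_id(z_i')<\sum_id(z_i)$, a contradiction.

*Step 2: no other coordinate is positive.* Now $z_1=u$. Suppose that $z_k>0$ for some $k\ge2$. For $\theta\in[0,1]$, put $z_j'=\theta\min(z_j,0)$ for $j\ge2$, and define $z_1'>u$ by $\|z'\|_2=\|z\|_2$.

At $\theta=0$ the sum $\sum_i\lambda(z_i')$ is negative. At $\theta=1$ it is non-negative, because $u<z_1'\le\sum_{z_i>0}z_i$ implies

$$\frac{z_1'}{1+z_1'}\le\sum_{z_i>0}\frac{z_i}{1+z_i}.$$

Some $\theta$ therefore gives an exchange. Put $m_1=m(z_1')$. Since $m$ is strictly decreasing,

$$\sum_iz_i'^2\big(m(z_i')-m_1\big)\le\sum_{z_i<0}z_i^2\big(m(z_i)-m_1\big)<\sum_iz_i^2\big(m(z_i)-m_1\big).$$

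By (2.1) and $\|z'\|_2=\|z\|_2$, we again have $\sum_id(z_i')<\sum_id(z_i)$, a contradiction. ∎

## 3. Bounds on a finite-dimensional Lambert function

For real $n\ge1$, the function $(1-t)(1+t/n)^n$ decreases strictly from $1$ to $0$ on $[0,1]$. Let $T\in(0,1)$ be the point where it equals $e^{-\epsilon}$, and put

$$p=\frac T{1-T},\qquad q=\frac T{n+T}=\frac p{n+(n+1)p}. \tag{3.1}$$

Then

$$\lambda(p)+n\lambda(-q)=0,\qquad\log(1+p)+n\log(1-q)=\epsilon. \tag{3.2}$$

Write $c_n=2n/(n+1)$ and $e_n=(1+1/n)^n$. Expanding the defining equation at $T=0$ and $T=1$ gives

$$p\sim nq\sim\sqrt{c_n\epsilon}\quad(\epsilon\to0),\qquad p\sim e_ne^\epsilon\quad(\epsilon\to\infty). \tag{3.3}$$

As $n\to\infty$ the equation becomes $(1-T)e^T=e^{-\epsilon}$, with solution $T=1+W_0(-e^{-1-\epsilon})$. The Lambert function is surveyed in [3]. Elementary bounds are given in [1] for its lower branch, and in [6, 7, 10] for the principal branch. Here we need a bound that retains the dependence on $n$.

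**Lemma 3.1.** *Let $n\ge1$ be an integer, $c=c_n$ and $k=e_n-c_n$. For $0\le t\le1$,*

$$\Big(1+\frac tn\Big)^{-n}\ge1-t+\frac{t^2}{c+kt}. \tag{3.4}$$

*Proof.* We have $0<k\le1$. Indeed $e_n\ge2>c$, and the binomial theorem gives

$$e_n\le2+\Big(1-\frac1n\Big)\sum_{i=2}^n\frac1{i(i-1)}=2+\Big(1-\frac1n\Big)^2\le2+\frac{n-1}{n+1}=1+c.$$

Let $R(t)=(1-t)(c+kt)+t^2$, which is positive on $[0,1]$. The logarithm of the ratio of the two sides of (3.4) is

$$\Phi(t)=-n\log(1+t/n)-\log R(t)+\log(c+kt).$$

Both sides of (3.4) equal $1-t+t^2/c+O(t^3)$ near $0$, and both equal $1/e_n$ at $1$. Thus $\Phi(t)=O(t^3)$ and $\Phi(1)=0$.

The product $(n+t)R(t)(c+kt)\Phi'(t)$ is a polynomial of degree at most three, and it is divisible by $t^2$. Computing its cubic coefficient shows that it equals

$$t^2\big(A-(n+1)k(1-k)\,t\big)$$

for some constant $A$. The second factor is non-increasing, so $\Phi'$ can change sign only from positive to negative. Since $\Phi(0)=\Phi(1)=0$, we get $\Phi\ge0$. ∎

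**Theorem 3.2.** *Let $n\ge1$ be an integer and $E=e^\epsilon-1$. Then*

$$p\le\bar p:=\frac{e_nE}2+\sqrt{\frac{e_n^2E^2}4+c_nE}. \tag{3.5}$$

*Equality holds for $n=1$. For every $n$, $\bar p/p\to1$ both as $\epsilon\to0$ and as $\epsilon\to\infty$.*

*Proof.* By the definition of $T$ and Lemma 3.1,

$$E=\frac{(1+T/n)^{-n}-(1-T)}{1-T}\ge\frac{T^2}{(1-T)\big(c_n(1-T)+e_nT\big)}=\frac{p^2}{c_n+e_np}.$$

Solving this quadratic inequality gives (3.5). For $n=1$, (3.4) is an identity. The limits follow from (3.3). ∎

We next compare $p$ and $q$ with the Lambert bound.

**Theorem 3.3.** *For all $n\ge1$ and $\epsilon>0$ we have $p^2+nq^2<L(\epsilon)^2$. As $n\to\infty$, $p\to L(\epsilon)$ and $nq^2\to0$.*

*Proof.* The definition of $W_0$ gives $d(L)=\epsilon$. Put $r=(p^2+nq^2)^{1/2}>p$. By (3.2) and (2.1),

$$\epsilon=p^2m(p)+nq^2m(-q)>r^2m(r)=d(r).$$

Since $d$ increases on $(0,\infty)$, we get $r<L$. As $n\to\infty$, $(1+t/n)^n\to e^t$ uniformly on $[0,1]$. Hence $T\to1+W_0(-e^{-1-\epsilon})$ and $p\to L$, while $nq^2\le1/n$. ∎

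## 4. Final Bound

We now identify the maximizer of Lemma 2.3. For $t\in(0,1)$, consider the following system in the positive unknowns $\rho,s_2,\dots,s_N$:

$$H_j(s_j,t,\rho):=\frac{\rho t}{s_j}+\frac{a_j^2}{a_1^2}\,\frac{(1+\rho)(1-t)^2}{(1+s_j)^2}=1\quad(j\ge2),\qquad\sum_{j\ge2}s_j=t. \tag{4.1}$$

**Lemma 4.1.** *Let $z$ be a maximizer as in Lemma 2.3. Then $t=-\lambda(z_1)$ and $s_j=\lambda(z_j)$ are positive and satisfy (4.1) for some $\rho>0$.*

*Proof.* We have $0<t<1$, $s_j\ge0$ and $\sum_js_j=t$. With $\lambda_i=\lambda(z_i)$, equation (2.3) becomes

$$\lambda_i\left(\beta-\frac{a_i^2}{(1+\lambda_i)^2}\right)=\alpha-\beta. \tag{4.2}$$

Suppose that $\alpha\le\beta$. Then the equation for $i=1$ gives $\beta\ge a_1^2/(1-t)^2>a_1^2$. An index with $s_j>0$ gives $\beta\le a_j^2/(1+s_j)^2<a_1^2$. This contradiction shows that $\alpha>\beta$, and so no $s_j$ vanishes.

Put $\rho=(\alpha-\beta)/(\beta t)$. The equation for $i=1$ reads $a_1^2/\beta=(1+\rho)(1-t)^2$. Substituting this in the other equations gives (4.1). ∎

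**Lemma 4.2.** *For each $t\in(0,1)$, system (4.1) has exactly one positive solution. The functions $s_j(t)$ are smooth and strictly increasing, and*

$$\Gamma(t)=-\log(1-t)-\sum_{j\ge2}\log\big(1+s_j(t)\big)$$

*is an increasing bijection from $(0,1)$ onto $(0,\infty)$.*

*Proof.* We have $\partial_sH_j<0$ and $\partial_\rho H_j>0$, and $H_j$ falls from $\infty$ to $0$ as $s$ runs over $(0,\infty)$. So $H_j=1$ has a unique root $S_j(t,\rho)$, which is smooth and satisfies $\partial_\rho S_j>0$. Also $S_j>\rho t$, and for small $\rho$,

$$S_j\le\frac{\rho t}{1-(1+\rho)(1-t)^2}.$$

Thus $\sum_jS_j$ increases from $0$ to $\infty$ with $\rho$, and it equals $t$ for exactly one $\rho=\rho(t)$. The implicit function theorem gives smoothness.

We first show that $\rho'>0$. In terms of $\sigma_j=s_j/t$, the equations are

$$\frac\rho{\sigma_j}+\frac{a_j^2}{a_1^2}\,\frac{(1+\rho)(1-t)^2}{(1+t\sigma_j)^2}=1.$$

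The left side has a positive partial derivative in $\rho$, and negative ones in $t$ and $\sigma_j$. If $\rho'(t)\le0$, then every $\sigma_j'(t)<0$, contradicting $\sum_j\sigma_j=1$.

Next, at a solution of $H_j=1$,

$$\partial_tH_j=\frac\rho{s_j}-\frac2{1-t}\Big(1-\frac{\rho t}{s_j}\Big)=\frac{2(\bar s-s_j)}{s_j(1-t)},\qquad\bar s=\frac{\rho(1+t)}2.$$

Since $(1+\bar s)^2>1+\rho$ and $a_j\le a_1$,

$$H_j(\bar s,t,\rho)<\frac{2t}{1+t}+(1-t)^2<1.$$

Hence $s_j<\bar s$ and $\partial_tH_j>0$. It follows that

$$s_j'=-\frac{\partial_tH_j+\rho'\,\partial_\rho H_j}{\partial_sH_j}>0.$$

Finally, $\sum_js_j'=1$, so

$$\Gamma'(t)=\frac1{1-t}-\sum_{j\ge2}\frac{s_j'}{1+s_j}>\frac1{1-t}-1>0.$$

The limits at both ends follow from $-t-\log(1-t)\le\Gamma(t)\le-\log(1-t)$. ∎

**Theorem 4.3 (exact worst-case error).** *Let $X_f\succ0$ and $\epsilon>0$. Let $t$ be the unique solution of $\Gamma(t)=\epsilon$, and let $s_j=s_j(t)$ solve (4.1). Then*

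$$G(X_f,\epsilon)=a_1^2\left(\frac t{1-t}\right)^2+\sum_{j=2}^Na_j^2\left(\frac{s_j}{1+s_j}\right)^2. \tag{4.3}$$

*The supremum is attained with $\mathcal D$ an affine hyperplane.*

*Proof.* By Lemma 4.1, the maximizer of Lemma 2.3 gives a positive solution of (4.1). Its logarithmic constraint is active, which means $\Gamma(t)=\epsilon$. By Lemma 4.2 there is only one such solution. Since $z_1=t/(1-t)$ and $z_j=-s_j/(1+s_j)$, Lemma 2.1 gives (4.3). The trace constraint is also active, so the half-space in (2.2) can be replaced by its boundary. ∎

Each equation that determines $s_j$, $\rho$ or $t$ is scalar and monotone, so (4.3) can be evaluated by nested bisection.

To obtain a closed form we need sharp bounds on $\sum_iz_i^2$ and $\sum_iz_i$. These hold well beyond the log-determinant. Let $F$ be a convex $C^3$ function on an open convex cone, and put $\|h\|_x^2=F''(x)[h,h]$. Assume that, for some real $\nu\ge2$,

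$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad F(cx)=F(x)-\nu\log c\quad(c>0). \tag{4.4}$$

These are the conditions of self-concordance and logarithmic homogeneity, and $-\log\det$ satisfies them with $\nu=N$ [8].

The comparison function and test direction in the next proof appear in Hildebrand [5, Theorem 1.5 and Corollary 3.2]. His comparison starts from known derivatives at one point. Our data are a gap and a sign condition at the far endpoint, so we use a maximum principle.

**Theorem 4.4.** *Let $F$ satisfy (4.4), and let $x_*$ minimize $F$ on a convex subset $\mathcal D$ of its domain. Let $x_f\in\mathcal D$ satisfy $F(x_f)-F(x_*)\le\epsilon$, and define $p,q$ by (3.1) with $n=\nu-1$. Then*

$$\|x_*-x_f\|_{x_f}^2\le p^2+nq^2,\qquad-F'(x_f)[x_*-x_f]\le p-nq. \tag{4.5}$$

*For every $\nu\ge2$ and $\epsilon>0$, there is an instance attaining both bounds.*

*Proof.* Since $p$ and $q$ are continuous in $\epsilon$, we may assume that the gap is strictly less than $\epsilon$. Put $h=x_*-x_f$, and for $\tau\in[0,1]$ define

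$$\phi(\tau)=F(x_f+\tau h),\qquad\phi_0(\tau)=-\log(1+\tau p)-n\log(1-\tau q),\qquad\eta=\phi'-\phi_0'.$$

Convexity and optimality give $\phi'\le0$ on $[0,1]$. By (3.2), $\phi_0'(1)=0$ and $\phi_0(0)-\phi_0(1)=\epsilon$. Hence $\eta(1)\le0$ and $\int_0^1\eta>0$. So $\eta$ has a positive maximum at some $\tau_0\in[0,1)$.

Suppose that $\tau_0>0$. Then $\eta'(\tau_0)=0$ and $\eta''(\tau_0)\le0$. Evaluate all functions at $\tau_0$, and put

$$x=x_f+\tau_0h,\qquad u=\frac p{1+\tau_0p},\qquad v=\frac q{1-\tau_0q},\qquad w=h+vx.$$

Differentiating the homogeneity relation gives $F'(x)[x]=-\nu$, $F''(x)[x,\cdot]=-F'(x)$ and $F'''(x)[x,\cdot,\cdot]=-2F''(x)$. With $B=\|w\|_x$, we obtain

$$B^2=\phi''-2v\phi'+\nu v^2,$$

$$-2B^3\le F'''(x)[w,w,w]=\phi'''-6v\phi''+6v^2\phi'-2\nu v^3.$$

In particular $B\ge v$, because $\phi''\ge0\ge\phi'$.

We have $\phi_0'=-u+nv$, $\phi_0''=u^2+nv^2$ and $\phi_0'''=-2u^3+2nv^3$. With $A=u+v$, substitution gives

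$$A^2=\phi_0''-2v\phi_0'+\nu v^2,\qquad-2A^3=\phi_0'''-6v\phi_0''+6v^2\phi_0'-2\nu v^3.$$

Subtracting, and using $\eta'=0$, we find $A^2-B^2=2v\eta>0$ and

$$\eta''\ge2(A^3-B^3)-3v(A^2-B^2)=6\int_B^Ar(r-v)\,dr>0.$$

This is a contradiction. Therefore $\tau_0=0$, so $\eta'(0)\le0$ and $\eta(0)>0$. These two inequalities give (4.5).

For equality, take $F(x)=-\log x_1-n\log x_2$, $x_f=(1,1)$ and $x_*=(1+p,1-q)$, with $\mathcal D$ the segment joining them. Then $\phi=\phi_0$. ∎

We return to matrices. Let $\mu$ be the largest zero of the derivative of $y\mapsto\det(yI-X_f^2)$, and put

$$\omega=N\mu-na_1^2.$$

If $a_1=a_2$, then $\mu=\omega=a_1^2$. Otherwise $a_2^2<\mu<a_1^2$ and

$$\frac1{a_1^2-\mu}=\sum_{j\ge2}\frac1{\mu-a_j^2}. \tag{4.6}$$

This is the classical secular equation for a quadratic form restricted to a hyperplane [4]. Its right side is at most $n/(\mu-a_2^2)$, which gives $\omega\le a_2^2$. The next theorem therefore implies (1.5).

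**Theorem 4.5 (closed-form bound).** *For every $X_f\succ0$ and $\epsilon>0$,*

$$a_1^2p^2+q^2\sum_{j\ge2}a_j^2\ \le\ G(X_f,\epsilon)\ \le\ a_1^2p^2+n\omega q^2\ <\ a_1^2L(\epsilon)^2. \tag{4.7}$$

*Moreover:*

1. *The first two inequalities are equalities when $a_2=\dots=a_N$. In particular, $p^2+nq^2$ is the smallest $g$ such that $\|X_*-X_f\|_F^2\le g\,\|X_f\|_2^2$ holds for all instances of dimension $N$ with gap at most $\epsilon$.*
2. *For every $X_f$, the ratio $(a_1^2p^2+n\omega q^2)/G$ tends to $1$ as $\epsilon\to0$ and as $\epsilon\to\infty$. In the first limit, $G\sim2\mu\epsilon$.*
3. *The upper bound on $G$ and the limits in part 2 remain valid when $p$ and $q$ are replaced by the elementary expressions $\bar p$ and $\bar p/(n+N\bar p)$, with $\bar p$ from (3.5).*

*Proof.* By (3.2), $(p,-q,\dots,-q)\in K$, which gives the first inequality. The last one follows from $\omega\le a_1^2$ and Theorem 3.3.

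For the middle inequality, let $z$ be the maximizer of Theorem 4.3 and put $S=-\sum_{j\ge2}z_j>0$. We have

$$\sum_{j\ge2}(\mu-a_j^2)z_j^2\ge(a_1^2-\mu)S^2.$$

This is immediate if $a_1=a_2$, and otherwise follows from Cauchy–Schwarz and (4.6). Hence

$$G\le\mu\sum_iz_i^2+(a_1^2-\mu)(z_1-S)(z_1+S).$$

Theorem 4.4, applied to $-\log\det$ and the instance (2.2), gives $\sum_iz_i^2\le p^2+nq^2$ and $z_1-S\le p-nq$. Note that $p>T>nq$.

By AM–GM,

$$e^{-\epsilon}=(1-t)\prod_{j\ge2}(1+s_j)\le(1-t)(1+t/n)^n,$$

so $t\le T$ and $z_1\le p$. Concavity of $s/(1+s)$ gives $S\le nt/(n+t)\le nq$. Combining these estimates,

$$G\le\mu(p^2+nq^2)+(a_1^2-\mu)(p^2-n^2q^2)=a_1^2p^2+n\omega q^2.$$

Part 1 follows from (4.7) and $\omega\le a_2^2$. The constant $p^2+nq^2$ is attained at $X_f=I$.

For part 2, first let $\epsilon\to\infty$. Then $p\to\infty$ and $q$ stays bounded, so the two bounds enclosing $G$ are asymptotically equal. As $\epsilon\to0$, (3.3) shows that the upper bound is asymptotic to $2\mu\epsilon$.

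For a matching lower bound, take $v_i=1/(\mu-a_i^2)$ if $a_1>a_2$, and $v=(1,-1,0,\dots,0)$ otherwise. In both cases $\sum_iv_i=0$ and $\sum_ia_i^2v_i^2=\mu\|v\|_2^2$. For small $\delta$, define $z$ by $\lambda(z_i)=\delta v_i$. This vector satisfies the trace constraint, and

$$\sum_i\log(1+z_i)\sim\tfrac12\delta^2\|v\|_2^2,\qquad J(z)\sim\mu\delta^2\|v\|_2^2.$$

Choosing $\delta$ so that the first sum equals $\epsilon$ gives $G\ge(2\mu+o(1))\epsilon$.

Finally, (4.7) implies $\omega>0$, and $q$ is increasing in $p$ by (3.1). Part 3 now follows from Theorem 3.2. ∎

## 5. Numerical Application

The value (4.3) occurs in a standard application. The smallest origin-centered ellipsoid $\{y:y^\top Xy\le1\}$ containing a finite set $\mathcal Y$ solves (1.1) with

$$\mathcal D=\{X:y^\top Xy\le1\text{ for all }y\in\mathcal Y\}.$$

Given $X_f$ and $\epsilon$, build $X_*$ by (2.2) from the maximizer of Theorem 4.3, and take

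$$\mathcal Y=\big\{N^{-1/2}X_*^{-1/2}U\sigma:\ \sigma\in\{-1,1\}^N\big\}.$$

Each $y\in\mathcal Y$ satisfies $y^\top X_*y=1$ and $y^\top X_fy=N^{-1}\sum_i(1+z_i)^{-1}=1$, so both matrices are feasible. Averaging the constraints over $\sigma$ gives $\operatorname{Tr}(X_*^{-1}X)\le N$ on $\mathcal D$, so $X_*$ is optimal. This instance has gap $\epsilon$ and squared error exactly $G(X_f,\epsilon)$.

For ellipses in the plane ($N=2$), the exact value is elementary:

$$G=a_1^2\Big(\frac T{1-T}\Big)^2+a_2^2\Big(\frac T{1+T}\Big)^2,\qquad T=\sqrt{1-e^{-\epsilon}}.$$

The table evaluates the resulting bounds on $\|X_*-X_f\|_F/\|X_f\|_2$.

| $\epsilon$ | Bound (1.3) | Bound (1.4) | Exact, $a_2=a_1$ | Exact, $a_2=a_1/10$ |
|---|---|---|---|---|
| $1$ | 6.05 | 5.31 | 3.90 | 3.88 |
| $10^{-2}$ | 0.274 | 0.156 | 0.143 | 0.111 |
| $10^{-4}$ | 0.0487 | 0.0143 | 0.0141 | 0.0101 |

Theorem 4.3 also gives a termination criterion in any dimension. By Lemma 4.2, the right side of (4.3) increases continuously from $0$ to $\infty$ with $t$. For a tolerance $\delta>0$, let $t_\delta$ be the point where it equals $\delta^2$. The data $(X_f,\epsilon)$ guarantee $\|X_*-X_f\|_F\le\delta$ if and only if $\epsilon\le\Gamma(t_\delta)$. As $\delta\to0$, this threshold is asymptotic to $\delta^2/(2\mu)$.

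## 6. Future Work and Conclusions

We have determined the largest Frobenius error compatible with a given feasible matrix and log-determinant gap. The worst case expands $X_f$ along a leading eigenvector and contracts it along the remaining ones. The Lambert bound (1.4) is the infinite-dimensional limit of this value and is never attained for $\epsilon>0$. The sharp constant $p^2+nq^2$ depends only on self-concordance and logarithmic homogeneity, so it also applies to other conic barriers.

A smaller Frobenius bound must use more information than $X_f$ and $\epsilon$. One natural next problem is to find the exact error when the solver's dual matrix is also available. Another is to find the analogue of (4.3) for other unitarily invariant norms.
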